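# A short convergence proof for the polynomial fixed-point projection onto the positive semidefinite cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Francisco and Gonçalves showed that the projection of a real symmetric matrix onto the positive semidefinite cone can be computed by moving its spectrum into $[0,1]$ and iterating a certain polynomial of degree three or five. In exact arithmetic the convergence is quadratic or cubic, respectively. We give a short proof of this theorem. The error in each eigenvalue obeys the same recursion as the iterates, and one classical estimate of a binomial sum yields both convergence and its order. The proof includes singular matrices, applies to every polynomial in their family, and allows the polynomial to change at every step.

*MSC:* 15B48, 65F60, 90C22

*Keywords:* Positive semidefinite cone; Projection; Fixed-point iteration; Binomial theorem

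---

Let $A$ be a real symmetric matrix with spectral decomposition $A=Q\operatorname{diag}(\lambda_1,\dots,\lambda_n)Q^\top$. The positive semidefinite matrix nearest to $A$ in the Frobenius norm is [5]

$$A_+=Q\operatorname{diag}(\max\{0,\lambda_1\},\dots,\max\{0,\lambda_n\})\,Q^\top .$$

Francisco and Gonçalves [4] approximate $A_+$ without computing $Q$. They shift and scale $A$ so that its spectrum lies in $[0,1]$, and then repeatedly apply polynomials from a family $\mathcal P_2,\mathcal P_3,\dots$. Their main result [4, Theorem 3.1] is that the method converges, quadratically for $\mathcal P_2$ and cubically for $\mathcal P_3$. They obtain convergence by locating the fixed points, listing ten sign and range properties of the two polynomials, and using monotone convergence. The order comes from a separate argument with the mean value theorem.

These polynomials have a long history. The cubic $\mathcal P_2$ is McWeeny's purification polynomial [9], and in the variable $x=2t-1$ the family becomes the Newton–Schulz iteration and its higher-order versions [1]. The standard short analysis of those iterations follows the residual $1-x^2$; see Kenney and Laub [8], Higham [6, Chapter 5] and, recently, Kim and Oh [7]. Closest to our approach is the work of Cheon, Kim and Kim [2]. They estimate the scalar error itself, using one inequality for the initial phase and another for the final phase.

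Here a single inequality, read off from the binomial theorem, serves for both phases. Its ingredients are known. The binomial sum we use is the "amplifying polynomial" of complexity theory [3, Section 4], and bounding it term by term is the textbook estimate for the error of a majority vote [10, Section 10.2]. The same splitting of the binomial expansion is a classical device for lifting idempotents in rings. Our contribution is the observation that this estimate gives all of [4, Theorem 3.1] at once, for an arbitrary choice of polynomial from the family at each step. The proof uses only the spectral theorem and the binomial theorem.

Section 1 fixes notation. Section 2 describes the iteration and proves the inequality. Section 3 proves the theorem, and Section 4 compares the argument with earlier ones.

## 1. Notation and preliminaries

We write $\rho(A)=\max_i|\lambda_i|$, and we fix a number $\mu>0$ such that $|\lambda_i|\ge\mu$ for every nonzero eigenvalue. Let $P_+$ be the orthogonal projector onto the span of the eigenvectors with positive eigenvalues, and let

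$$B_*=Q\operatorname{diag}(b_1,\dots,b_n)\,Q^\top,\qquad 
b_i=\begin{cases}1,&\lambda_i>0,\\ 1/2,&\lambda_i=0,\\ 0,&\lambda_i<0.\end{cases}$$

Then $B_*A=A_+$, and $B_*=P_+$ if $A$ is nonsingular. All arithmetic is exact.

## 2. Fixed-point iteration

For an integer $s\ge2$, the polynomial $\mathcal P_s$ of [4] has degree at most $2s-1$, fixes $0$ and $1$, and has vanishing derivatives of orders $1,\dots,s-1$ at both points. Equivalently,

$$t^s \text{ divides } \mathcal P_s(t),\qquad (1-t)^s \text{ divides } 1-\mathcal P_s(t). \tag{1}$$

There is at most one such polynomial, since the difference of two would be a multiple of $t^s(1-t)^s$ of degree less than $2s$.

**Proposition 2.1.** *For every $s\ge2$ we have $\mathcal P_s(1-t)=1-\mathcal P_s(t)$, and*

$$0\le \mathcal P_s(t)\le t\,\bigl(4t(1-t)\bigr)^{s-1}\qquad\text{for } 0\le t\le \tfrac12. \tag{2}$$

**Proof.** Take half of the terms in the expansion of $1=(t+(1-t))^{2s-1}$, namely

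$$M(t)=\sum_{j=s}^{2s-1}\binom{2s-1}{j}\,t^j(1-t)^{2s-1-j}. \tag{3}$$

The other half is $M(1-t)$, so $M(1-t)=1-M(t)$. Since $t^s$ divides $M(t)$, it follows that $(1-t)^s$ divides $1-M(t)$. Thus $M$ satisfies (1), and $M=\mathcal P_s$.

If $0\le t\le 1-t$, each product $t^j(1-t)^{2s-1-j}$ in (3) lies between $0$ and $t^s(1-t)^{s-1}$. The binomial coefficients in (3) add up to $\frac12\,2^{2s-1}=4^{s-1}$. This gives (2). □

**Example 1** *(Degrees three and five).* For the two polynomials analyzed in [4] and $0\le t\le\frac12$, the estimate reads

$$\begin{aligned}
\mathcal P_2(t)&=3t^2-2t^3=3t^2(1-t)+t^3\le 4t^2(1-t),\\
\mathcal P_3(t)&=10t^3-15t^4+6t^5=10t^3(1-t)^2+5t^4(1-t)+t^5\le 16t^3(1-t)^2.
\end{aligned}$$

**Algorithm 2.1** *(Francisco and Gonçalves [4]).* The input is a real symmetric matrix $A$ and a number $\alpha>0$ with $\alpha\ge\rho(A)$. Start from $B_0=(A+\alpha I)/(2\alpha)$. For $k=0,1,2,\dots$, choose any integer $s_k\ge2$ and set

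$$A_k=B_kA,\qquad B_{k+1}=\mathcal P_{s_k}(B_k).$$

The requirement $\alpha\ge\|A\|$ in [4] implies $\alpha\ge\rho(A)$.

## 3. Convergence analysis

The following statement contains [4, Theorem 3.1].

**Theorem 3.1.** *For every real symmetric $A$, every $\alpha>0$ with $\alpha\ge\rho(A)$, and every choice of integers $s_k\ge2$, the iterates of Algorithm 2.1 have the following properties.*

*(i) $B_k\to B_*$. In particular, $B_k\to P_+$ if $A$ is nonsingular.*

*(ii) $A_k\to A_+$.*

*(iii) For every $k\ge0$, with $s=s_k$,*

$$\|B_{k+1}-B_*\|_F\le 4^{s-1}\|B_k-B_*\|_F^{\,s},\qquad 
\|A_{k+1}-A_+\|_F\le (4/\mu)^{s-1}\|A_k-A_+\|_F^{\,s}.$$

*Hence, if $\mathcal P_s$ is used from some step on, both sequences converge with order at least $s$: quadratically for $\mathcal P_2$ and cubically for $\mathcal P_3$.*

**Proof.** All the matrices involved are diagonalized by $Q$. An eigenvalue $\lambda$ of $A$ corresponds to the eigenvalue $t_k$ of $B_k$ given by $t_0=\frac12+\frac{\lambda}{2\alpha}$ and $t_{k+1}=\mathcal P_{s_k}(t_k)$. If $\lambda=0$, the symmetry in Proposition 2.1 gives $t_k=\frac12$ for all $k$, so this eigenvalue contributes no error.

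Otherwise, define the error by $e_k=t_k$ if $\lambda<0$, and by $e_k=1-t_k$ if $\lambda>0$. By the same symmetry, in both cases

$$e_{k+1}=\mathcal P_{s_k}(e_k),\qquad e_0=\frac12-\frac{|\lambda|}{2\alpha}\in\Bigl[0,\frac12\Bigr).$$

Put $q=4e_0(1-e_0)<1$. If $0\le e_k\le e_0$, then $0\le 4e_k(1-e_k)\le q$, and (2) gives

$$0\le e_{k+1}\le q\,e_k\qquad\text{and}\qquad e_{k+1}\le 4^{s_k-1}e_k^{\,s_k}. \tag{4}$$

In particular $0\le e_{k+1}\le e_0$. By induction, (4) holds for all $k$, and so $e_k\to0$.

Summing over the nonzero eigenvalues of $A$, with multiplicity, we have

$$\|B_k-B_*\|_F^2=\sum e_k^2,\qquad \|A_k-A_+\|_F^2=\|(B_k-B_*)A\|_F^2=\sum(|\lambda|e_k)^2 .$$

This proves (i) and (ii). For (iii), write $s=s_k$. By (4),

$$e_{k+1}\le4^{s-1}e_k^{\,s},\qquad |\lambda|e_{k+1}\le(4/\mu)^{s-1}(|\lambda|e_k)^s .$$

Square these inequalities, sum over the nonzero eigenvalues, and use $\sum x_i^{2s}\le(\sum x_i^2)^s$. □

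The proof does not depend on the next two remarks.

**Remark 3.1** *(The order is exact).* Keeping only the first term of (3) gives $\mathcal P_s(t)\ge2^{1-s}t^s$ on $[0,\frac12]$. Thus, in the spectral norm and with $s=s_k$,

$$\|B_{k+1}-B_*\|_2\ge2^{1-s}\|B_k-B_*\|_2^{\,s},\qquad 
\|A_{k+1}-A_+\|_2\ge(2\alpha)^{1-s}\|A_k-A_+\|_2^{\,s}.$$

If $\mathcal P_s$ is used from some step on, the order is therefore exactly $s$, unless $B_0=B_*$.

**Remark 3.2** *(Starting values outside $[0,1]$).* For $\mathcal P_2$ and $\mathcal P_3$, the auxiliary result [4, Proposition 3.1] also treats the scalar starting values $-u$ and $1+u$, where $0<u<\sqrt{21}/6-\frac12$. Algorithm 2.1 never produces these values, but they are easily included. The condition on $u$ gives $3u^2+3u<1$. For $|t|\le u$, the triangle inequality yields

$$|\mathcal P_2(t)|\le(3u+2u^2)\,|t|,\qquad |\mathcal P_3(t)|\le(10u^2+15u^3+6u^4)\,|t|.$$

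Both factors are less than $1$, the second because it equals $1+(u+1)(2u+1)(3u^2+3u-1)$. So the iterates of $-u$ tend to $0$, and by symmetry those of $1+u$ tend to $1$.

## 4. Conclusions

The theorem rests on two properties of the factor $(4t(1-t))^{s-1}$ in (2). It is less than $1$ on $[0,\frac12)$, which gives convergence, and it is at most $(4t)^{s-1}$, which gives the order. Thus (2) replaces both the case analysis and the mean value argument of [4]. It also takes the place of the two separate estimates of [2]. The second of those, after a change of variable, is the consequence $\mathcal P_s(t)\le4^{s-1}t^s$ of (2).

A proof by the residual method of [6–8] uses $r_k=4t_k(1-t_k)$. Once the polynomial has been identified, it has three steps (compare [7, Proposition 1 and Lemmas 1–3]):

1. Prove $0\le r_{k+1}\le r_k^{\,s}$, which involves the square of the iteration polynomial. For $s=3$ one can expand to find $r_{k+1}=r_k^3(40+15r_k+9r_k^2)/64$; general $s$ requires a further lemma.
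2. Show that $t_k$ never crosses $\frac12$, since the residual does not distinguish the limit $0$ from the limit $1$.
3. Compare the residual with the error in both directions, to transfer the order of convergence.

In the proof given here, the first step is replaced by the comparison $t\le1-t$ in each term of (3). The other two need no separate argument, because the quantity that contracts is the error itself. For $s=2$ alone the saving is modest, since the residual identity is then short. The binomial argument, however, is the same for $s=2$, for $s=3$ and for every higher order, and it is unaffected by changing the polynomial between steps.
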